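\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{The Smoothest and the Roughest Stationary Gaussian Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How few, and how many, stationary points can a stationary Gaussian landscape in $\mathbb{R}^N$ have on average if isotropy is not assumed? We consider $C^3$ fields with nondegenerate gradient, normalized so that the Hessian $H$ obeys $\E H^2=\mathbf 1$. A linear change of coordinates always achieves this. For every $N$, every parabolic well and every index, we prove that the mean number of stationary points is largest for a sum of independent one-dimensional fields along the axes of the well, and only for such a sum. We bound the same number from below by an integral of a Hermite-type polynomial between consecutive zeros. In a round well, isotropic fields attain the lower bounds to leading exponential order for the total number, for minima, and for indices proportional to $N$. Two consequences for unconfined fields need no normalization. The ratio of the mean densities of minima and of all stationary points always lies between $0.279^N$ and $0.658^N$; we do not determine the optimal constants. A field with wave numbers at most $K$ has on average at most $(K/2\pi)^N$ minima per unit volume, which is sharp.
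\end{abstract}

\section{Introduction}

Counting the minima and saddles of a random function of many variables is a standard way of measuring its ruggedness, in the theory of glasses \cite{Fyo04,FW,BD}, of pinned elastic objects \cite{FLD,BBM} and in cosmology \cite{AE}. The best understood example in Euclidean space is
\begin{equation}\label{model}
{\cal H}(x)=\tfrac12\,x^TAx+V(x),\qquad x\in\mathbb{R}^N,\quad A>0,
\end{equation}
with a stationary \emph{isotropic} Gaussian field $V$ and a round well $A=\mu\mathbf 1$. Random matrix theory then gives the mean counts exactly and describes the trivialization of the landscape as $\mu$ grows \cite{Fyo15}. The Appendix of \cite{Fyo15} observes that stretching the axes of an isotropic field multiplies the densities of stationary points of all indices by a common factor. Stretched fields, however, form a very thin family. The Hessian of a general stationary field depends on $\binom{N+3}{4}$ parameters, and stretching accounts for only $N(N+1)/2$ of them. What can the remaining anisotropy do? Can it make a landscape simpler than the isotropic one, and how much rougher can it make it?

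The purpose of this paper is to answer these questions for all centred stationary Gaussian fields with $C^3$ samples and nondegenerate gradient. To compare fields we fix their mean square curvature. We call $V$ \emph{balanced} if $H=\nabla^2V(0)$ satisfies $\E H^2=\mathbf 1$. Every field becomes balanced after a linear change of coordinates (see the Appendix). Let $\cN^{(n)}$ be the number of stationary points of (\ref{model}) of index $n$, that is, with $n$ negative Hessian eigenvalues. Put $\cN_m=\cN^{(0)}$ and $\cN_s=\sum_n\cN^{(n)}$. For a balanced field in a round well our central result is
\begin{equation}\label{central}
\frac{1}{N^{N/2}}\int_{x_{n+1}}^{x_n}|\He_N(x)|\,\phi(x-\mu\sqrt N)\,dx
\;\le\;\mu^N\,\E\cN^{(n)}\;\le\;\binom Nn\psi(\mu)^{N-n}\psi(-\mu)^n
\end{equation}
for all $N$, $n$ and $\mu>0$. Here $\phi$ is the density of a standard normal variable $g$ and $\psi(x)=\E(x+g)_+$. The numbers $x_1>\dots>x_N$ are the zeros of the Hermite polynomial $\He_N=e^{-\partial^2/2}x^N$, and $x_0=-x_{N+1}=+\infty$.

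The upper bound is attained exactly by the \emph{additive} fields $\sum_iV_i(x_i)$ with independent stationary terms. Isotropic fields attain the lower bound up to a factor $e^{o(N)}$, in the regimes listed in Theorem~\ref{sharp}. Theorems~\ref{lower} and~\ref{upper} extend (\ref{central}) to arbitrary wells, and thereby cover every landscape (\ref{model}). Section~4 treats unconfined fields. Each theorem is stated at the end of the computation that proves it.

Some remarks on earlier work are in order. The isotropic complexities were found in \cite{Fyo04,FW,BD}, and the critical region of width $N^{-1/3}$ in \cite{FN}. Stretched and deformed isotropic fields are treated in \cite{Fyo15,CS}. The closest rigorous work is \cite{BBM}, which confirms the predictions of \cite{FLD} for elastic manifolds and computes the complexities of an isotropic field in an anisotropic well. Superpositions of plane waves with random directions and Gaussian amplitudes were analysed in \cite{LBF}, where no trivialization was found at any fixed $\mu$. These works evaluate the counts for particular models. We know of no earlier inequalities of the type (\ref{central}), valid for every spectral measure.

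The proofs use matrix Brownian motion instead of an eigenvalue density, and borrow several ideas. The lower bound is a martingale relative of \v{S}ver\'ak's convexity property of $|\det X|\,\mathbf 1_{\{\ind X=n\}}$ \cite{Sverak} and of the method of expected characteristic polynomials \cite{MSS}. Its form recalls Gurvits's version of the van der Waerden inequality \cite{Gurvits}. The upper bound follows Burkholder's method of constructing a supermartingale from the conjectured extremal \cite{Burk}. The balanced normalization is Lewis's position for $L_4$ \cite{Lewis}.

\subsection{Kac--Rice formulae for general stationary fields}

Throughout, $V$ has almost surely $C^3$ samples, mean zero and covariance
\[
\E V(x)V(y)=\int\cos\big(k\cdot(x-y)\big)\,\nu(dk),
\]
and $\Lambda=\int kk^T\nu(dk)$ is invertible. A scalar added to a matrix means that multiple of the identity. The Hessian $H$ is independent of $\nabla V(0)$, and
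\[
\E H_{ab}H_{cd}=\int k_ak_bk_ck_d\,\nu(dk).
\]
By Carath\'eodory's theorem, applied to the compact set $\{u^{\otimes4}:|u|=1\}$, this tensor is a finite sum $\sum_jk_j^{\otimes4}$. Thus, in law,
\begin{equation}\label{rankone}
H=H(g):=\sum_{j=1}^M g_j\,k_jk_j^T,
\end{equation}
with independent standard normal $g_j$. The $k_j$ span $\mathbb{R}^N$ because $\Lambda$ is invertible. The field is balanced when
\begin{equation}\label{balanced}
\sum_j|k_j|^2\,k_jk_j^T=\mathbf 1 .
\end{equation}
For a real symmetric matrix $A$ define
\[
D_n(A)=\E\big\{|\det(A+H)|\,;\ \ind(A+H)=n\big\},\qquad D(A)=\sum_nD_n(A).
\]
The determinant is a nonzero polynomial in $g$, so it is almost surely nonzero. The Kac--Rice formula therefore applies \cite[Theorems 6.2, 6.4 and Proposition 6.5]{AW}. Integrating the density of $\nabla V$ at $-Ax$ over $x$ gives the first of the formulae
\begin{equation}\label{KR}
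\E\cN^{(n)}=\frac{D_n(A)}{\det A}\quad(A>0),\qquad
\rho_n=\frac{D_n(0)}{\sqrt{\det(2\pi\Lambda)}} .
\end{equation}
In the second, $\rho_n$ is the mean number per unit volume of stationary points of index $n$ of $V$ itself. It remains to bound $D_n(A)$.

\section{The least mean number of stationary points}

In this section and the next the field is balanced.

\subsection{General formalism}

Replace the $g_j$ in (\ref{rankone}) by independent standard Brownian motions $B_j(t)$. This gives a matrix process $H_t$ with $H_1=H$ in law. Since $k_jk_j^T$ has rank one, $\det(X+H_t)$ is affine in each $B_j(t)$. Hence, for every deterministic $X$,
\begin{equation}\label{null}
\E\det(X+H_t)=\det X .
\end{equation}
Split off the trace by writing $H_t=H_t^0+\tau_t$, where $\tau_t=\Tr H_t/N$. Condition (\ref{balanced}) gives $\E\{H_t\tau_t\}=(t/N)\mathbf 1$ and $\E\tau_t^2=t/N$. So $\tau_t$ is a Brownian motion of variance $t/N$, uncorrelated with $H^0$ and thus independent of it.

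Averaging a polynomial in $s$ over the shift $s\to s+\tau_t$ applies the operator $e^{t\partial_s^2/2N}$, which is invertible on polynomials. Therefore (\ref{null}) implies
\begin{equation}\label{traceless}
\E\det(s+X+H_t^0)=e^{-t\partial_s^2/2N}\det(s+X).
\end{equation}
The right-hand side does not depend on the field.

We need one classical fact: for $c\ge0$, the operator $e^{-c\partial^2}$ maps monic polynomials with only real zeros to polynomials of the same kind. Indeed, if $p$ is such a polynomial, then $p'/p=\sum_i(s-s_i)^{-1}$ is nonreal for nonreal $s$. So $p\pm bp'$ has only real zeros for real $b$. It remains to write $e^{-c\partial^2}=\lim_{l\to\infty}(1-c\partial^2/l)^l$ and factor.

\subsection{Relation to Hermite polynomials}

Fix a symmetric $A$ and consider the random polynomials
\[
P_t(s)=e^{-(1-t)\partial_s^2/2N}\det(s+A+H^0_t),\qquad 0\le t\le1 .
\]
By (\ref{traceless}) and the independence of increments, $P_t(s)$ is the conditional expectation of $P_1(s)=\det(s+A+H_1^0)$ given the past up to time $t$. It is thus a continuous martingale, starting from
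\[
h_A(s):=e^{-\partial_s^2/2N}\det(s+A).
\]
Each $P_t$ is monic with only real zeros, and the ordered zeros move continuously in $t$. Let $s_1\ge\dots\ge s_N$ be the zeros of $h_A$, and put $s_0=-s_{N+1}=+\infty$.

Take $s\in(s_{n+1},s_n)$ and let $T$ be the first time at which $P_t(s)=0$, with $T=\infty$ if there is none. Initially exactly $n$ zeros exceed $s$, and no zero can cross $s$ before time $T$. On the event $T>1$, exactly $n$ zeros of $P_1$ therefore exceed $s$. This says that $s+A+H_1^0$ has index $n$. The stopped martingale $(-1)^nP_{t\wedge T}(s)$ is nonnegative, and at $t=1$ it vanishes on $\{T\le1\}$. Optional stopping gives
\[
|h_A(s)|=\E\{|P_1(s)|\,;T>1\}\le\E\big\{|\det(s+A+H_1^0)|\,;\ \ind(s+A+H_1^0)=n\big\}.
\]
Now integrate over $s$ with respect to the law of the independent variable $\tau_1$.

\begin{theorem}\label{lower}
For every balanced field, every symmetric $A$ and $0\le n\le N$,
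\begin{equation}\label{J}
D_n(A)\ \ge\ J_n(A):=\sqrt{\frac N{2\pi}}\int_{s_{n+1}}^{s_n}|h_A(s)|\,e^{-Ns^2/2}\,ds .
\end{equation}
\end{theorem}

For $A=\mu\mathbf 1$ we have $h_A(s)=N^{-N/2}\He_N(\sqrt N(s+\mu))$, and (\ref{J}) is the left half of (\ref{central}).

\subsection{The total number and the number of minima}

The sum of the $J_n(A)$ equals $\E|h_A(\tau_1)|$. Since $\E h_A(\tau_1+w)=\det(A+w)$ for all complex $w$, a contour shift gives, for real $y$,
\begin{equation}\label{total}
\sum_nJ_n(A)\ge\big|\E\{h_A(\tau_1)e^{iNy\tau_1}\}\big|=e^{-Ny^2/2}\,|\det(A+iy)| .
\end{equation}

For minima we shift in the real direction. Take $c\ge0$ with $B=A+c>0$, and put $p_t(s)=e^{-t\partial_s^2/2N}\det(s+B)$. Both $p_t(\tau_t)$ and $p_t'(\tau_t)$ are martingales. Let $T$ now denote the first zero of $p_t(\tau_t)$. The point $\tau_0=0$ lies to the right of all zeros of $p_0$. Hence $\tau_t$ lies to the right of all zeros of $p_t$ for $t<T$, and $p_t'(\tau_t)\ge0$ for $t\le T$. By optional stopping,
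\[
d\mathbb Q=\frac{p_1(\tau_1)\,\mathbf 1_{\{T>1\}}}{\det B}\,d\mathbb P
\]
is a probability measure. It\^o's formula for the product $\tau_t\,p_t(\tau_t)$, stopped at $T$, gives
\[
N\,\E_{\mathbb Q}\tau_1=\frac1{\det B}\int_0^1\E\{p_t'(\tau_t)\,;t<T\}\,dt\le\frac{p_0'(0)}{\det B}=\Tr B^{-1}.
\]
The inequality holds because $p'_{t\wedge T}(\tau_{t\wedge T})$ is a nonnegative martingale.

Let $h_B^+$ equal $h_B=p_1$ to the right of its largest zero, and $0$ elsewhere. Since $h_A(s)=h_B(s-c)$,
\[
J_0(A)=\E h_B^+(\tau_1-c)=e^{-Nc^2/2}\,\E\{h_B^+(\tau_1)e^{-Nc\tau_1}\}
\ge e^{-Nc^2/2}\det B\ \E_{\mathbb Q}e^{-Nc\tau_1}.
\]
Jensen's inequality now yields
\begin{equation}\label{minima}
J_0(A)\ge\det(A+c)\,\exp\big\{-c\Tr(A+c)^{-1}-Nc^2/2\big\}.
\end{equation}
In a round well with $\mu\le1$ we choose $y^2=1-\mu^2$ and $c=1-\mu$.

\begin{theorem}\label{explicit}
For every balanced field, $D(A)$ and $D_0(A)$ are at least the right-hand sides of (\ref{total}) and (\ref{minima}) respectively, for all real $y$ and all $c\ge0$ with $A+c>0$. In particular, if $A=\mu\mathbf 1$ with $0<\mu\le1$, then for every $N$
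\begin{equation}\label{Sigma}
\frac1N\ln\E\cN_s\ge\frac{\mu^2-1}2-\ln\mu,\qquad
\frac1N\ln\E\cN_m\ge2\mu-\frac{\mu^2+3}2-\ln\mu .
\end{equation}
\end{theorem}

The right-hand sides of (\ref{Sigma}) are the limiting complexities of the isotropic model \cite[Section 4]{Fyo15}. Here they appear as lower bounds for all balanced fields, with no error term.

\subsection{Comparison with isotropic fields: large-$N$ asymptotics}\label{iso}

A balanced isotropic field has $H=W+\xi$. Here $W$ belongs to the Gaussian Orthogonal Ensemble (GOE) with $\E W_{ab}^2=(1+\delta_{ab})/(N+2)$, and $\xi$ is an independent normal variable of variance $1/(N+2)$.

\subsubsection{Total number and minima in a general well}

We use Theorem 2.6 of \cite{BBM} under the following hypothesis.
\begin{quote}
(W) The eigenvalues of $A=A_N$ stay in a compact subset of $(0,\infty)$. Their empirical distribution converges to a measure $\alpha$ at a polynomial rate in the bounded-Lipschitz metric. The extreme eigenvalues converge to the ends of the support of $\alpha$.
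\end{quote}
Let $\varrho$ be the free convolution of $\alpha$ with the semicircle law on $[-2,2]$, and set
\[
U(u)=\int\ln|\lambda-u|\,\varrho(d\lambda)-u^2/2 .
\]
For the isotropic field that theorem gives $\limsup N^{-1}\ln D(A)=\max U$. It gives the same for $D_0(A)$, with $u$ restricted to lie at or below the left edge of $\varrho$. (The normalization in \cite{BBM} differs from ours by a factor $\sqrt{1+2/N}$, which can be absorbed in $A$.)

The function $m(u)=\int\varrho(d\lambda)/(\lambda-u)$ solves $m=\int\alpha(da)/(a-u-m)$ in the upper half-plane and extends continuously to the real axis \cite{Biane}. Comparing derivatives and the behaviour at infinity shows that
\[
\int\ln(\lambda-u)\,\varrho(d\lambda)=\int\ln(a-u-m)\,\alpha(da)+m^2/2 .
\]
On the real axis $U'=-u-\operatorname{Re}m$. At an unconstrained maximum we therefore have $m=-u+iy$ for some real $y$, and
\[
U=\int\ln|a+iy|\,\alpha(da)-y^2/2 .
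\]
At a constrained maximum $m$ is real and $c:=U'=-u-m\ge0$, so that
\[
U=\int\Big[\ln(a+c)-\frac c{a+c}\Big]\alpha(da)-c^2/2 .
\]
These are exactly the exponential rates of the lower bounds (\ref{total}) and (\ref{minima}).

\subsubsection{Saddles of a given index in a round well}

Let $A=\mu\mathbf 1$ with $\mu\ge0$ fixed. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of a GOE matrix of size $N+1$ with the same entry variances as $W$. Absorbing the determinant into the Vandermonde factor, as in \cite[Sections 2.2 and 3]{Fyo15} and \cite{ABC}, gives for the isotropic field
\begin{equation}\label{GOE}
D_n(\mu)=e^{-N/2+O(\ln N)}\ \E\,e^{(N+2)\,\omega(\lambda_{n+1})},\qquad
\omega(s)=\frac{s^2}4-\frac{(s-\mu)^2}2 .
\end{equation}
Suppose $n/N\to q\in(0,1)$, and let $s_q$ be the point above which the semicircle law has mass $q$. The empirical eigenvalue distribution obeys a large deviation principle at speed $N^2$ \cite{BG}. So for each $\epsilon>0$ the probability that $|\lambda_{n+1}-s_q|>\epsilon$ is at most $e^{-cN^2}$ for large $N$. As $\omega$ is bounded above, we recover the formula of \cite{BD},
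\[
N^{-1}\ln D_n(\mu)\to\omega(s_q)-\tfrac12 .
\]

To evaluate $J_n$, put $x=\sqrt{4N+2}\,\cos\varphi$. Uniformly for $\varphi$ in compact subsets of $(0,\pi)$, the Plancherel--Rotach formula \cite[Theorem 8.22.9]{Szego} reads
\[
e^{-x^2/4}\He_N(x)=\Big(\frac{2}{\pi N}\Big)^{1/4}\sqrt{\frac{N!}{\sin\varphi}}\,
\Big\{\sin\Big[\frac{2N+1}4(\sin2\varphi-2\varphi)+\frac{3\pi}4\Big]+O(N^{-1})\Big\}.
\]
Both $x_n/\sqrt N$ and $x_{n+1}/\sqrt N$ tend to $s_q$. Sturm comparison gives $x_n-x_{n+1}\ge\pi/\sqrt{N+1/2}$, so the phase changes by at least a positive constant between these zeros. Hence $N^{-1}\ln J_n\to\omega(s_q)-\frac12$ as well.

\begin{theorem}\label{sharp}
For balanced isotropic fields, as $N\to\infty$:

\noindent(i) under (W), and in particular in a fixed round well, $D(A)$ and $D_0(A)$ equal the optimized right-hand sides of (\ref{total}) and (\ref{minima}) up to factors $e^{o(N)}$;

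\noindent(ii) for fixed $\mu\ge0$ and $n/N\to q\in(0,1)$, we have $D_n(\mu)=e^{o(N)}J_n(\mu)$.

\noindent In these regimes isotropic fields have the smallest exponential growth rate among all balanced fields.
\end{theorem}

\section{The greatest mean number of stationary points}

\subsection{A candidate supermartingale}

We treat all indices together by means of a parameter $z>0$. Put
\[
f_0(x)=x_++z\,(-x)_+,\qquad f_t(x)=\E f_0(x+\sqrt t\,g)=\sqrt t\,f_1(x/\sqrt t).
\]
Thus $f_1(x)=\psi(x)+z\psi(-x)$ and $2\partial_tf_t=f_t''$. For a symmetric matrix $X$ with eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$, define
\[
F_t(X)=\prod_{i=1}^Nf_t(\lambda_i).
\]
This is a polynomial in $z$ with nonnegative coefficients, and $F_0(X)=|\det X|\,z^{\ind X}$. For an additive field with axes along the eigenvectors of $A$, we have $\E F_0(A+H)=F_1(A)$. We will show that, for any balanced field, each coefficient of $F_{1-t}(A+H_t)$ is a supermartingale.

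Fix $t>0$, write $f=f_t$ and $u=\ln f$, so that $F_t=\exp\Tr u(X)$. The divided-difference formula for derivatives of matrix functions gives the second derivative in a symmetric direction $K$:
\[
\frac{\partial_K^2F_t}{F_t}=\Big(\sum_iu'(\lambda_i)K_{ii}\Big)^2+\sum_{i,l}\frac{u'(\lambda_i)-u'(\lambda_l)}{\lambda_i-\lambda_l}\,K_{il}^2 .
\]
The entries are taken in the basis $v_i$, and the quotient means $u''(\lambda_i)$ when $\lambda_i=\lambda_l$.

For $K=k_jk_j^T$ we have $K_{ii}K_{ll}=K_{il}^2$. After summation over $j$, both terms therefore involve the same matrix
\[
S_{il}=\sum_j(k_j\cdot v_i)^2(k_j\cdot v_l)^2 .
\]
It is symmetric, has nonnegative entries, and by (\ref{balanced}) satisfies $\sum_lS_{il}=1$. We can thus also write
\[
\frac{2\partial_tF_t}{F_t}=\sum_i\frac{f''}{f}(\lambda_i)=\frac12\sum_{i,l}S_{il}\Big[\frac{f''}f(\lambda_i)+\frac{f''}f(\lambda_l)\Big].
\]
Subtracting the two expressions gives
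\begin{equation}\label{R}
R_t(X):=2\partial_tF_t-\sum_j\partial^2_{k_jk_j^T}F_t=\sum_{i\ne l}S_{il}\,\delta_t(\lambda_i,\lambda_l)\prod_{r\ne i,l}f_t(\lambda_r),
\end{equation}
where
\[
\delta_t(x,y)=\frac{f''(x)f(y)+f(x)f''(y)}2-f'(x)f'(y)-\frac{f'(x)f(y)-f(x)f'(y)}{x-y} .
\]
The terms $i=l$ drop out because $\delta_t(x,x)=0$.

\subsection{A two-point inequality}

Since $\delta_t(x,y)=\delta_1(x/\sqrt t,y/\sqrt t)$, it is enough to take $t=1$. Then $f''=(1+z)\phi$ and $f=xf'+f''$. The second identity gives
\[
f'(x)f(y)-f(x)f'(y)=-(x-y)f'(x)f'(y)+f'(x)f''(y)-f''(x)f'(y).
\]
Set $w=f/\phi$ and note that $(f'/\phi)'=(f''+xf')/\phi=w$. We obtain
\begin{equation}\label{trapezoid}
\delta_1(x,y)=(1+z)\,\phi(x)\phi(y)\Big[\frac{w(x)+w(y)}2-\frac1{x-y}\int_y^xw(s)\,ds\Big].
\end{equation}
The bracket is the error of the trapezoidal rule for $w$. Moreover,
\[
w(x)=w_0(x)+z\,w_0(-x),\qquad w_0(x)=\frac{\psi(x)}{\phi(x)}=\int_0^\infty s\,e^{xs-s^2/2}\,ds ,
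\]
and $w_0$ is strictly convex. For $x\ne y$ the bracket is therefore a linear polynomial in $z$ with two positive coefficients.

It follows that all coefficients of $R_t(X)$ are nonnegative. If $S_{il}>0$ for some pair with $\lambda_i\ne\lambda_l$, then all $N+1$ coefficients are strictly positive.

\subsection{The extremal landscape}

Write $[z^n]$ for the coefficient of $z^n$. Identity (\ref{R}) is an identity between polynomials in $z$. So, by It\^o's formula,
\[
[z^n]F_{1-t}(A+H_t)+\frac12\int_0^t[z^n]R_{1-s}(A+H_s)\,ds
\]
is a local martingale on $[0,1)$. It is nonnegative, hence a supermartingale. As $t\uparrow1$, the function $f_{1-t}$ tends uniformly to $f_0$, and Fatou's lemma gives
\begin{equation}\label{deficit}
D_n(A)+\frac12\,\E\int_0^1[z^n]R_{1-s}(A+H_s)\,ds\ \le\ [z^n]F_1(A).
\end{equation}

Suppose that $D_n(A)=[z^n]F_1(A)$ for some $n$. Then for some $s\in(0,1)$, almost surely, $S_{il}=0$ for every pair of distinct eigenvalues of $A+H_s$. This means that each nonzero $k_j$ is an eigenvector of $A+H_s$. So $k_jk_j^T$ commutes with $A+H(g)$ for almost every $g$, and hence for every $g$.

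The matrices $A$ and $k_jk_j^T$ are therefore diagonal in a common orthonormal basis. In this basis $\int k_a^2k_b^2\,\nu(dk)=0$ for $a\ne b$. Thus $\nu$ is carried by the coordinate axes, and the field is additive.

\begin{theorem}\label{upper}
For every balanced field, every symmetric $A$ with eigenvalues $a_1,\dots,a_N$, and $0\le n\le N$,
\[
D_n(A)\ \le\ \sum_{\substack{I\subset\{1,\dots,N\}\\|I|=n}}\ \prod_{i\in I}\psi(-a_i)\prod_{i\notin I}\psi(a_i).
\]
Equality holds, for one $n$ or equivalently for all $n$, if and only if $V$ is additive in some orthonormal eigenbasis of $A$.
\end{theorem}

This completes the proof of (\ref{central}).

The two bounds also locate topology trivialization for every balanced field in a round well. For $0<\mu\le1$, expanding the logarithm in (\ref{Sigma}) gives
\[
\E\cN_m\ge e^{N(1-\mu)^3/3}.
\]
So the mean number of minima diverges whenever $N^{1/3}(1-\mu)\to\infty$. No balanced field is trivial in the mean below the isotropic critical region of \cite{FN}.

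In the other direction, $\psi(\mu)=\mu+\psi(-\mu)$ and $\psi(-\mu)\le\phi(\mu)/\mu^2$. Summing the upper bound in (\ref{central}) over $n$ gives
\[
\E\cN_s\le\big(1+2\psi(-\mu)/\mu\big)^N\le\exp\{2N\phi(\mu)/\mu^3\}.
\]
A global minimum exists almost surely, since $V$ grows slower than quadratically. Hence, for $\mu\ge\sqrt{2\ln N}$, every balanced landscape has exactly one stationary point with probability tending to one, uniformly in the field. For the additive field, $\E\cN_m=(1+\psi(-\mu)/\mu)^N$ diverges at $\mu=\sqrt{\beta\ln N}$ for each $0<\beta<2$. The threshold for the mean counts thus always lies between $1$ and $\sqrt{2\ln N}$, and both ends occur to leading order.

\section{Stationary Gaussian landscapes without confinement}

We now drop the assumption that the field is balanced.

\subsection{The proportion of minima}

Let $\pi_n=\rho_n/\sum_l\rho_l=D_n(0)/D(0)$. This ratio is invariant under linear changes of coordinates, so we may compute it after balancing the field. Take $y=c=1$ in Theorem~\ref{explicit}, and use $\psi(0)=(2\pi)^{-1/2}$ in Theorem~\ref{upper}. This gives
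\[
e^{-3N/2}\le D_0(0),\qquad D_n(0)\le\binom Nn(2\pi)^{-N/2},\qquad e^{-N/2}\le D(0)\le(2/\pi)^{N/2}.
\]

\begin{theorem}\label{fraction}
For every centred stationary Gaussian field on $\mathbb{R}^N$ with $C^3$ samples and nondegenerate gradient,
\[
\Big(\frac{\pi}{2e^3}\Big)^{N/2}\le\pi_0\le\Big(\frac e{2\pi}\Big)^{N/2},\qquad
\pi_n\le\binom Nn\Big(\frac e{2\pi}\Big)^{N/2}.
\]
In particular $0.279^N\le\pi_0\le0.658^N$.
\end{theorem}

Since $\sum_{n\le N/7}\binom Nn\le e^{0.4102N}$ and $\frac12\ln(2\pi/e)>0.4189$, the indices outside $(N/7,6N/7)$ make up a fraction at most $2e^{-N/120}$. Saddles dominate in every such field. On the other hand, minima are never as rare as the estimate $e^{-cN^2}$ obtained by modelling the Hessian with a GOE matrix \cite{AE}. Neither statement has a topological cause: already in three dimensions, deterministic functions can have an arbitrarily large ratio of saddles to extrema, or a ratio close to one \cite{VM}.

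For additive fields $\pi_0=2^{-N}$. For isotropic fields $\pi_0=e^{-N+o(N)}$. To see this, use (\ref{GOE}) with $\mu=0$, together with $\omega\le0$ and $\mathbb P(\lambda_1<2-\epsilon)\le e^{-cN^2}$; these show that the lower bounds above for $D(0)$ and $D_0(0)$ are attained to exponential order.

One might expect the additive field to maximize $\pi_0$, as it maximizes every $D_n$. It does not. Superpose $N+1$ plane waves with independent standard Gaussian sine and cosine amplitudes, whose wave vectors are the vertices of a regular simplex centred at the origin. By the Cauchy--Binet formula,
\[
\det H=C\,\prod_{j=0}^Ng_j\ \sum_{j=0}^N\frac1{g_j},\qquad C>0 .
\]
Weighting by $\prod_j|g_j|$ makes the $g_j$ independent with density $\frac12|g|e^{-g^2/2}$. Write $\E'$ for the corresponding expectation. The variable $1/g$ is then symmetric, and $\E'|1/g|=\sqrt{\pi/2}$. Since $H>0$ when all $g_j>0$,
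\[
\pi_0\ \ge\ 2^{-N-1}\,\frac{(N+1)\sqrt{\pi/2}}{\E'\big|\sum_j1/g_j\big|}.
\]
The denominator is $o(N)$ by the law of large numbers in $L^1$. So $\pi_0>2^{-N}$ in some dimension. The ratio $\pi_0$ is multiplicative for sums of independent fields in disjoint sets of variables. Taking many copies of this example, padded with one-dimensional fields, gives $\pi_0\ge(\frac12+\epsilon)^N$ for a fixed $\epsilon>0$ and all large $N$.

\subsection{Fields with bounded wave numbers}

Suppose that $\nu$ is carried by the ball $|k|\le K$. Let $G$ be the balancing matrix constructed in the Appendix. Applying Theorem~\ref{upper} to $V(G^{-1/2}x)$ gives
\[
D_n(0)\le\binom Nn(2\pi)^{-N/2}\det G .
\]
By (\ref{G}) and the Cauchy--Schwarz inequality,
\begin{align*}
\Tr G\Lambda^{-1/2}&=\int(k^TG^{-1}k)\,(k^T\Lambda^{-1/2}k)\,\nu(dk)\\
&\le\sqrt N\,\Big(\int|k|^2\,k^T\Lambda^{-1}k\ \nu(dk)\Big)^{1/2}\le NK .
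\end{align*}
The arithmetic--geometric mean inequality yields $\det G\le K^N\sqrt{\det\Lambda}$. We substitute this in (\ref{KR}).

\begin{theorem}\label{band}
For every centred stationary Gaussian field on $\mathbb{R}^N$ with nondegenerate gradient and spectrum in $\{|k|\le K\}$,
\[
\rho_n\le\binom Nn\Big(\frac K{2\pi}\Big)^N,\qquad 0\le n\le N .
\]
Equality holds for $V=\sum_i(\xi_i\cos Kx_i+\xi_i'\sin Kx_i)$ with independent standard normal $\xi_i,\xi_i'$.
\end{theorem}

On average there is thus at most one minimum per cube whose side is the shortest wavelength. The averaging is essential. In the plane, take three unit vectors with $k_1+k_2+k_3=0$. The function $\sum_j\cos(k_j\cdot x)$ has two minima per cell of area $2(2\pi)^2/\sqrt3$, which exceeds the bound by a factor $\sqrt3$.

\section{Discussion and Conclusions}

Once the mean square curvature is fixed, the mean counts for all stationary Gaussian landscapes lie between those of two solvable models. The additive landscape is the roughest, exactly, in every dimension and for every index. The isotropic landscape is the smoothest to leading exponential order, in the regimes of Theorem~\ref{sharp}. Both proofs rest on the representation (\ref{rankone}) of the Hessian by rank-one matrices, which is a consequence of stationarity.

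Several questions remain open. The constants in Theorem~\ref{fraction} come from dividing bounds that have different extremizers, and we do not claim that they are optimal. Our results place the smallest possible exponential rate $\pi_0^{1/N}$ in $[0.279,e^{-1}]$ and the largest in $(\frac12,0.658]$. We conjecture that $\pi_0\ge e^{-N}$ always holds. We also do not know whether the isotropic field is an exact minimizer of $\E\cN_m$ at finite $N$ in a round well. If it is, the Tracy--Widom crossover of \cite{FN,Fyo15} would be a lower bound for all balanced fields. Finally, our upper bounds control typical samples through Markov's inequality, but our lower bounds concern means only.

\subsection*{Appendix: Balancing a stationary Gaussian field}

We include the argument of Lewis \cite{Lewis} in the form needed here. With $H(\cdot)$ as in (\ref{rankone}), maximize $\ln\det H(b)$ over those $b\in\mathbb{R}^M$ with $|b|^2\le N$ and $H(b)>0$. This set is nonempty because the $k_j$ span $\mathbb{R}^N$. The maximum is attained, and by homogeneity it is attained at $|b|^2=N$.

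Let $G=H(b)$ at a maximizer. The Lagrange condition reads $k_j^TG^{-1}k_j=\gamma b_j$. Multiplying by $b_j$ and summing over $j$ gives $N=\gamma N$, so $\gamma=1$. The vectors $k_j$ and the measure $\nu$ have the same fourth moments. Therefore
\begin{equation}\label{G}
G=\int(k^TG^{-1}k)\,kk^T\,\nu(dk),\qquad\int(k^TG^{-1}k)^2\,\nu(dk)=N .
\end{equation}
The field $V(G^{-1/2}x)$ has Hessian $\tilde H=G^{-1/2}HG^{-1/2}$, and the first identity in (\ref{G}) says that $\E\tilde H^2=\mathbf 1$. The substitution preserves the number and the indices of the stationary points of (\ref{model}), and replaces $A$ by $G^{-1/2}AG^{-1/2}$. Theorems~\ref{lower}, \ref{explicit} and~\ref{upper} thus apply, with this matrix, to every field satisfying our standing assumptions and to every parabolic well.

\end{document}
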